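# Unless ETH Fails, Weighted Schulze and Ranked-Pairs Voting Take Doubly Exponential Time to Bribe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hemaspaandra, Lavaee, and Menton showed that many attacks on Schulze and ranked-pairs elections are fixed-parameter tractable in the number $m$ of candidates. We ask how much of the very large dependence on $m$ in their algorithms is unavoidable. For weighted bribery with at most $m!$ distinct weights, written in binary, their method pays a factor of $2^{(m!)^{O(1)}}$. We prove that, under the Exponential Time Hypothesis (ETH), a factor of $2^{(m!)^{\Omega(1)}}$ is necessary for both systems. Also under ETH, manipulating ranked pairs with a single voter requires time $(m!)^{\Omega(1)}$. Unconditionally, the smallest framework of convex cases that certifies a ranked-pairs victory has $2^{\Theta(m^2)}$ cases. Ranked pairs is always taken with a fixed but arbitrary tie-breaking order.

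## 1 Introduction

Schulze voting and ranked pairs are NP-hard to bribe, and ranked pairs is also NP-hard to manipulate [PX12, XZP+09]. Hemaspaandra, Lavaee, and Menton [HLM16] showed that these problems can nonetheless be solved in time $f(m)I^{O(1)}$, where $m$ is the number of candidates and $I$ is the input size. Their algorithms run through a *certification framework*, a list of the patterns by which a candidate can win. For each pattern they solve an integer program whose variables are indexed by ballots or pairs of ballots. The method also handles weighted voters when the number of distinct weights is a second parameter.

The function $f$ is large for three reasons: the framework is long, there are $m!$ ballots, and integer programming is exponential in the number of variables. Which of these costs come from the method, and which come from the election systems? We show that each is inherent in a natural case.

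**The integer programs.** Our main result, Theorem 6.1, concerns weighted bribery with at most $m!$ distinct binary weights. The method of [HLM16] solves it in time $2^{(m!)^{O(1)}}I^{O(1)}$. In unweighted bribery problems, doubly exponential factors of this kind have since been reduced to $2^{\mathrm{poly}(m)}$ [KKM18]. We prove that under ETH this one cannot be, for either system: only the constant in the exponent of $m!$ can be improved. The proof also shows that, under ETH, the doubly exponential dependence is necessary in the algorithms of Bredereck et al. [BFN+20] for uniform multiset multicover and for weighted approval control by adding voters.

**The ballots.** A single manipulator can try all $m!$ ballots. For STV a much faster $2^{O(m)}$ search exists [CSL07]. For ranked pairs we prove that under ETH a fixed positive power of $m!$ is necessary, even when all margins among the other voters are at most 20 (Theorem 5.3).

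**The framework.** The ranked-pairs framework of [HLM16] records the order in which pairs are considered, and so has $2^{\Theta(m^2\log m)}$ cases. We construct one with $2^{O(m^2)}$ cases, and we prove that every framework whose cases are convex needs $2^{\Omega(m^2)}$ (Theorem 5.2).

## 2 Presentation of the Key Idea

We describe the idea behind the main result. We must fit a formula with $N$ variables into an election with $O(\log N/\log\log N)$ candidates.

Hardness proofs for weighted elections usually force the attacker to hit a total weight exactly. Here that is difficult. The natural constructions require certain margins to be lowered by *at least* given amounts. Of two voters with the same ballot, the heavier one is then always the better one to bribe, and overshooting does no harm.

We remove the advantage of being heavy. Give each relevant margin a positive value, and call the total value of the margins that a voter can lower the voter's *reach*. A voter of reach $q$ gets weight $\Lambda/q$, for a common number $\Lambda$. Every voter is now worth exactly $\Lambda$. If the briber may choose $n$ voters and the requirements are worth $n\Lambda$ in total, then nothing can be wasted, and every inequality must be an equality.

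The values can serve as the place values of a number system. A ballot then spells out its own reach, and $m$ candidates suffice for reaches up to $m^{\Omega(m)}$. The price is that the weights are no longer arbitrary. They are proportional to reciprocals of polynomially bounded integers, so we need subset sum to be hard for such numbers. We get this from prime powers and the Chinese remainder theorem.

All three lower bounds use one gadget, which we call a switch. It elects one candidate if every edge in a certain family has been neutralized, and a fixed rival otherwise.

## 3 Definitions

A ballot is a linear order on the $m$ candidates. Voters have weight one unless we say they are weighted, in which case the weights are positive integers written in binary. The weighted majority graph (WMG) has an edge $(x,y)$ for all distinct candidates $x,y$. Its weight $D(x,y)$ is the total weight of the voters preferring $x$ to $y$ minus that of the voters preferring $y$ to $x$. When we specify a WMG, reverse edges get the opposite weights and all unmentioned pairs get weight zero.

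The two ballots $x>y>c_1>\dots>c_{m-2}$ and $c_{m-2}>\dots>c_1>x>y$, each of weight $w$, together raise $D(x,y)$ by $2w$ and affect no other pair. We call them a *McGarvey pair* of weight $w$ [McG53]. Pairs of weight one can realize any WMG with even weights.

**Schulze.** The strength of a path is its least edge weight, and $\mathrm{str}(x,y)$ is the greatest strength of a path from $x$ to $y$. Candidate $x$ is a winner if $\mathrm{str}(x,y)\ge\mathrm{str}(y,x)$ for all $y\ne x$.

**Ranked pairs.** The edges are examined in order of decreasing weight. Ties are broken by a linear order on the edges that depends only on the candidate set. An edge is *locked* unless it would close a cycle of locked edges, in which case it is *discarded*. At the end the locked edges form a ranking $\succ$, whose top candidate wins. This includes the tie-breaking model of [HLM16]. Our lower bounds hold for every tie-breaking order. Upper bounds on running time assume that the order is computable in polynomial time.

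**Attacks.** In *bribery* we may replace the ballots of at most $k$ voters, where $k$ is part of the input. In *manipulation* we choose the ballots of designated additional voters. The constructive goal is that a given candidate be a winner, and the destructive goal is that it not be. In the unique-winner model, "a winner" is replaced by "the only winner."

**ETH.** Call a CNF formula *sparse* if each clause has at most three literals, on distinct variables, and each variable occurs in at most three clauses. Satisfiability of sparse formulas is NP-complete [Tov84]. By the sparsification lemma [IPZ01] and the linear-size reduction of [Tov84], ETH implies that for some $c>0$ it cannot be decided in time $O(2^{cN})$, where $N$ is the number of variables. This is the only consequence of ETH that we use.

## 4 Related Work

Xia et al. [XZP+09] proved that ranked pairs is NP-complete to manipulate with one voter. Parkes and Xia [PX12] compare the two systems under many attacks. Müller and Kosub [MK18] showed that constructive Schulze manipulation is in P even with weights, so our manipulation bound concerns only ranked pairs.

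Bredereck et al. [BCF+14] asked whether the integer-programming algorithms of computational social choice can be replaced by better ones. Knop, Koutecký, and Mnich [KKM18] obtained a factor of $2^{O(m^6\log m)}$ for a broad family of unweighted bribery problems and called for ETH lower bounds.

Known tools also give a factor of $2^{\mathrm{poly}(m)}$ for *unweighted* bribery in our two systems. One uses $2\cdot m!$ bounded variables, counting the voters who abandon and who adopt each ballot. Each of the $2^{\mathrm{poly}(m)}$ comparison patterns among edge weights then needs $r=\mathrm{poly}(m)$ further constraints with bounded coefficients. Such programs can be solved in time $r^{O(r^2)}$ times a polynomial in their size [EW20]. Our main theorem therefore separates weighted from unweighted bribery under ETH. We know of no earlier doubly exponential lower bound for a bribery problem that is fixed-parameter tractable in $m$.

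Several ingredients have precedents.

- Wojtczak [Woj18] used prime denominators to show that subset sum with rational numbers is strongly NP-hard. Lemma 6.2 is a version of that idea with all numerators equal to one.
- Kowalik et al. [KLM+24] obtained a doubly exponential lower bound for integer cones by embedding subset sum in logarithmic dimension. Their problem has equality constraints and general vectors. Ours has covering constraints and only multiples of zero-one vectors.
- Grouping Boolean variables to obtain $2^{\Omega(m\log m)}$ bounds follows Lokshtanov, Marx, and Saurabh [LMS18]. Kim and Gonçalves [KG13] prove such a bound for general ordering constraints.
- Framework size is related to the degree of consistency of Xia and Conitzer [XC09] and to the polyhedral winner regions of Koutecký et al. [KMVS26]. The latter apply to Copeland voting the standard midpoint argument that we apply to ranked pairs.
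- Our small framework uses the path characterization of ranked-pairs rankings due to Zavist and Tideman [ZT89]. It also uses the fact that there are only $2^{O(m^2)}$ systems of unique shortest paths; see Graham, Yao, and Yao [GYY80] and Cizma and Linial [CL25]. We prove the versions we need. The lower bound of [CL25], like ours, makes independent choices between two-edge routes.

## 5 Results for the Unweighted Case

We first present the switch. Sections 5.2, 5.3, and 6 use it and are otherwise independent.

### 5.1 Specification of the Switch

Let the candidates be $p,s,t$ together with disjoint sets $A,B,Z$, where $A$ and $B$ are nonempty. We name three kinds of edges.

- *Frame edges* are $(p,c)$ for $c\in A\cup Z$, $(a,s)$ for $a\in A$, and $(t,b)$ for $b\in B$.
- *Inner edges* go from $A$ to $Z$, within $Z$, or from $Z$ to $B$.
- *Return edges* go from $B$ to $A$.

A WMG is a *switch* if the following hold.

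- **(S1)** $D(s,t)>D(t,p)>0$.
- **(S2)** Every frame edge is strictly heavier than every nonframe edge.
- **(S3)** Every edge of weight at least $D(t,p)$ is a frame, inner, or return edge, or is one of $(s,t)$, $(s,p)$, $(t,p)$.

**Lemma 5.1.** *Suppose the WMG is a switch.*

1. *The ranked-pairs winner is $t$ if some return edge is locked before $(s,t)$ is examined. Otherwise it is $p$.*
2. *Suppose also that $Z=\emptyset$ and $D(s,p)>D(s,t)$. Let $\rho$ be the largest weight of a return edge. In both systems, $p$ is the unique winner if $\rho<D(s,t)$, and $t$ is the unique winner if $\rho>D(s,t)$.*

*Proof.* The frame edges are acyclic and are examined first, so they are all locked.

Suppose a return edge $(b,a)$ is locked before $(s,t)$ is examined. The path $t,b,a,s$ then causes $(s,t)$ to be discarded. By (S3), no other edge into $t$ precedes $(t,p)$. So $(t,p)$ is locked, and $t$ reaches everyone along locked edges.

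Otherwise, when $(s,t)$ is examined, all locked edges out of $t$ end in $B$, and no locked edge starts in $B$. So $(s,t)$ is locked, and $p$ reaches everyone. This proves part 1.

For part 2, let $\theta=D(s,t)$ and $X=B\cup\{t\}$.

Suppose $\rho<\theta$. No return edge precedes $(s,t)$, so $p$ wins under ranked pairs. Every edge leaving $X$ has weight below $\theta$, while $p$ reaches all of $X$ with strength at least $\theta$. Also, $p$ reaches $A\cup\{s\}$ along frame edges, and no frame edge enters $p$. Thus $\mathrm{str}(p,c)>\mathrm{str}(c,p)$ for every $c\neq p$.

Suppose $\rho>\theta$. The first return edge precedes $(s,t)$. When it is examined, no locked edge enters $X$ from outside, so it is locked, and $t$ wins under ranked pairs. That edge, the frame edges, and $(s,p)$ let $t$ reach everyone with strength above $\theta$. Every edge into $t$ has weight at most $\theta$. Thus $\mathrm{str}(t,c)>\mathrm{str}(c,t)$ for every $c\ne t$. ∎

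### 5.2 The Size of a Ranked-Pairs Certification Framework

View a profile as the vector in $\mathbb N^{m!}$ that counts each ballot. A *framework* for $p$ is a family of convex subsets of $\mathbb R^{m!}$, called *structures*, such that $p$ wins a profile exactly when the profile lies in some structure. The structures of [HLM16] in which $p$ wins form such a family, since each is a conjunction of linear inequalities.

**Theorem 5.2.** *Let $m\ge7$ and fix a tie-breaking order. Every ranked-pairs framework for $p$ has at least $2^{\lfloor (m-3)/4\rfloor^2}$ structures. There is one with at most $m!\,4^{m^2}$ structures, each a conjunction of at most $m^3$ comparisons between edge weights. If tie-breaking is computable in polynomial time, this framework can be listed in time $2^{O(m^2)}$.*

*Proof.* We begin with the upper bound. Choose a ranking with $p$ first, and name the candidates $1,\dots,m$ in that order. Call $(x,y)$ *forward* if $x<y$.

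A *predecessor table* assigns to each pair $x<y$ a candidate $f(x,y)\in\{x,\dots,y-1\}$. It defines forward paths $\gamma(x,y)$ recursively: $\gamma(x,x)$ is empty, and $\gamma(x,y)$ is $\gamma(x,f(x,y))$ followed by the edge $(f(x,y),y)$. The structure of the ranking and the table says:

> For all $x<y$, every edge of $\gamma(x,y)$ is examined before $(y,x)$.

Depending on the tie-breaking order, "$e$ is examined before $e'$" means $D(e)\ge D(e')$ or $D(e)\ge D(e')+1$. So the structure has the required form.

Every such structure guarantees that $p$ wins. Assume inductively that the edges locked so far are exactly the forward edges examined so far. A new forward edge closes no cycle and is locked. A new backward edge $(y,x)$ closes a cycle with $\gamma(x,y)$ and is discarded.

Now take any profile whose ranked-pairs ranking is $1\succ\dots\succ m$. Give the $i$th edge examined the length $2^i$. Write $\mathrm{len}$ for these lengths and $\mathrm{dist}$ for distances along forward paths. Shortest forward paths are unique. Let $f(x,y)$ be the next-to-last vertex on the one from $x$ to $y$, so that $\gamma(x,y)$ is that path.

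If $x<y$ and $(y,x)$ is the $i$th edge examined, then it is discarded because of a forward path of earlier edges. That path has length below $2^i$. So does $\gamma(x,y)$, whose edges therefore all precede $(y,x)$. Hence the profile lies in the structure of $f$.

It remains to list the tables that arise in this way. For $x\le z<m$ and for $z<y$, respectively, put
$$\alpha(x,z)=|\{y:f(x,y)=z\}|,\qquad \beta(z,y)=|\{x:f(x,y)=z\}|.$$
Each array has $\binom m2$ nonnegative integer entries, with sum $\binom m2$. So there are at most $4^{\binom m2}$ choices for each, and at most $4^{m^2}$ for the pair.

Consider the following linear system in real variables $\xi(x,z,y)\ge0$, for $x\le z<y$:
$$\sum_z\xi(x,z,y)=1,\qquad \sum_y\xi(x,z,y)=\alpha(x,z),\qquad \sum_x\xi(x,z,y)=\beta(z,y).$$
The indicator of $z=f(x,y)$ is a solution. By the last two families of equations, the quantity
$$\sum_{x\le z<y}\xi(x,z,y)\bigl(\mathrm{dist}(x,z)+\mathrm{len}(z,y)\bigr)$$
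is the same for all solutions, so it always equals $\sum_{x<y}\mathrm{dist}(x,y)$. But $\mathrm{dist}(x,z)+\mathrm{len}(z,y)\ge\mathrm{dist}(x,y)$, with equality only for $z=f(x,y)$. Thus the indicator is the only solution.

We can therefore run through all rankings with $p$ first and all pairs $(\alpha,\beta)$. For each we solve the system by linear programming, and we keep the resulting structure whenever the solution found is integral. This lists a framework within the stated bounds.

We turn to the lower bound. Let $j=\lfloor(m-3)/4\rfloor$, $A=\{a_1,\dots,a_j\}$, and $B=\{b_1,\dots,b_j\}$. Let $Z$ consist of candidates $z_h^0,z_h^1$ for $1\le h\le j$, together with any leftover candidates. For each matrix $\mu\in\{0,1\}^{j\times j}$ define a switch $D_\mu$:

| Edges | Weight |
|---|---|
| frame edges | 24 |
| $(a_g,z_h^{\mu(g,h)})$, $(z_h^0,b_h)$, and $(z_h^1,b_h)$, for all $g,h$ | 20 |
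| all return edges | 16 |
| $(s,t)$ | 12 |
| $(t,p)$ | 4 |

The edges of weight at least 20 are acyclic and connect every $a_g$ to every $b_h$. So all return edges are discarded, and $p$ wins.

Suppose $\mu(g,h)\neq\nu(g,h)$. The average $(D_\mu+D_\nu)/2$ is a switch in which $(a_g,z_h^0)$ and $(a_g,z_h^1)$ both have weight 10. Its edges of weight at least 20 contain no path from $a_g$ to $b_h$. So either $(b_h,a_g)$ or an earlier return edge is locked, and $t$ wins by Lemma 5.1.

Let $P_\mu$ be a profile realizing $D_\mu/2$, whose weights are even. Then $p$ wins each profile $2P_\mu$, but loses the midpoint $P_\mu+P_\nu$ of any two different ones. No structure can contain two of these $2^{j^2}$ profiles. ∎

### 5.3 Manipulation Result

**Theorem 5.3.** *Assume ETH. There is an $\varepsilon>0$ such that, for any tie-breaking order, neither constructive nor destructive manipulation of ranked pairs can be solved in time $(m!)^{\varepsilon}I^{O(1)}$. This holds with one manipulator, no weights, and all edge weights of the nonmanipulators' WMG at most 20.*

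*Proof.* Let $\varphi$ be a sparse formula with $N\ge2^{20}$ variables. We build in polynomial time an election with $m=O(N/\log N)$ candidates. If $\varphi$ is satisfiable, the manipulator can elect $p$. Otherwise $t$ wins whatever the manipulator does. Since $m!=2^{O(N)}$, this proves the theorem.

*Step 1: Threshold constraints.* Let $\ell=\lfloor(\log_2N)/20\rfloor$ and $d=2^\ell\le N^{1/20}$. Divide the variables into $g=\lceil N/\ell\rceil$ groups of size $\ell$, adding unused variables if needed. Identify the assignments to a group with $0,\dots,d-1$.

Each group $i$ gets two *unknowns* $z_i,z_i'\in\{0,\dots,d-1\}$. A *test* has the form $[z\ge c]$ or $[z\le c]$, with $0\le c<d$. A *constraint* is a disjunction of tests. We impose two kinds.

- For each $i$ and $1\le c<d$, we impose $[z_i\ge c]\vee[z_i'\le c-1]$.
- For each clause, and each falsifying choice of values $c_i$ for the at most three groups it meets, we impose $\bigvee_i\bigl([z_i\le c_i-1]\vee[z_i'\ge c_i+1]\bigr)$. Tests whose thresholds are out of range are omitted.

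A satisfying assignment of $\varphi$ gives a solution with $z_i'=z_i$. Conversely, the first kind forces $z_i'\le z_i$. If the values $z_i$ falsified a clause, the constraint of the second kind with $c_i=z_i$ would then fail. So the system is solvable exactly when $\varphi$ is satisfiable. It has $O(Nd^3)$ constraints, each with one to six tests, and each unknown occurs in $O(\ell d^3)$ of them.

A group shares clauses with at most $6\ell$ other groups. Greedily color the groups with $6\ell+1$ colors so that groups sharing a clause get different colors. Cut each color class into as few pieces of size at most $d$ as possible. Each piece yields two *blocks*, one holding its unknowns $z_i$ and one holding its unknowns $z_i'$. There are $O(g/d+\ell)$ blocks, and the tests of any one constraint lie in different blocks.

Say that two constraints *touch* if they use a common block. Each constraint touches at most $\Delta=O(\ell d^4)$ constraints, including itself.

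*Step 2: Addresses.* We cannot afford one candidate per constraint. Instead we give each constraint $K$ an address $(a(K),b(K))\in A\times B$ with the following property.

> $(*)$ If $a(K')=a(K)$, $b(K'')=b(K)$, and $K'$ touches $K''$, then $K'=K''=K$.

Color the constraints with $\Delta$ colors so that distinct touching constraints get different colors. Cut each color class into as few pieces of size at most $\lceil\sqrt N\rceil$ as possible. Let $A$ be the set of these pieces, and let $a(K)$ be the piece containing $K$.

Say that distinct $K$ and $K''$ *conflict* if $K''$ touches a member of $a(K)$, or $K$ touches a member of $a(K'')$. Each constraint has at most $2\Delta\lceil\sqrt N\rceil$ conflicts. Greedily choose colors $b(K)$ so that conflicting constraints get different colors, and let $B$ be the set of colors.

Under the hypotheses of $(*)$, $K''$ touches a member of $a(K)$ and has the color $b(K)$, so $K''=K$. Then $K'$ touches $K$ and lies in the same piece, so $K'=K$. This proves $(*)$. Moreover, $|A|+|B|=O(\ell d^4\sqrt N)=O(N^{0.7}\log N)$.

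*Step 3: The election.* The set $Z$ has one candidate for each unknown. In addition, each block gets its own $2d$ *ruler* candidates $r_0,\dots,r_{2d-1}$, which also belong to $Z$. Using the ruler of $z$'s block, the *edge of* the test $[z\ge c]$ is $(r_{2c},z)$, and the edge of $[z\le c]$ is $(z,r_{2c+1})$.

The nonmanipulators realize the following WMG. No pair is assigned a weight in both directions.

| Edges | Weight |
|---|---|
| frame edges | 20 |
| ruler edges $(r_h,r_{h+1})$ in each block | 16 |
| $(a(K),u)$, $(u,v)$, and $(v,b(K))$, for each $K$ and each edge $(u,v)$ of a test of $K$ | 12 |
| $(b(K),a(K))$, for each $K$ | 12 |
| $(s,t)$ | 8 |
| $(t,p)$ | 4 |

There are $O(g+\ell d)+|A|+|B|=O(N/\log N)$ candidates. The manipulator changes each weight by one, so the final WMG is always a switch, and its winner is $p$ or $t$.

Suppose the constraints have a solution. Order each block so that its ruler appears as $r_0>r_1>\cdots$ and each unknown of value $c$ lies between $r_{2c}$ and $r_{2c+1}$. The edge of every true test agrees with this order. Let the manipulator vote
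$$p>A>s>t>Z>B,$$
using these orders within the blocks.

Every edge that now has weight at least 13 agrees with this ballot, so all such edges are locked. Each edge $(b(K),a(K))$ has weight 11. It is discarded because of the path $a(K),u,v,b(K)$ given by a true test of $K$. All other return edges come after $(s,t)$. By Lemma 5.1, $p$ wins.

Conversely, suppose some ballot elects $p$, and let $\succ$ be the output ranking. The frame and ruler edges come first and are acyclic, so they are locked. Give each unknown $z$ the largest value $c$ with $r_{2c}\succ z$, or 0 if there is none. Then every test whose edge $(u,v)$ satisfies $u\succ v$ is true.

Fix a constraint $K$. By Lemma 5.1, no return edge is locked before $(s,t)$ is examined. The edge $(b(K),a(K))$ precedes $(s,t)$ and so is discarded. Hence there is a locked path from $a(K)$ to $b(K)$ made of frame and inner edges from the table. None of those edges enters $p$ or $t$, and none leaves $s$. So the path has the form $a(K),u,\dots,v,b(K)$, with $u,\dots,v$ in a single block.

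Its first edge was created for some $K'$ with $a(K')=a(K)$, and its last edge for some $K''$ with $b(K'')=b(K)$. Both constraints use this block, so $(*)$ gives $K'=K''=K$. Since $K$ has only one test in the block, $(u,v)$ is the edge of that test. In particular $u\ne v$, and the locked path gives $u\succ v$. So $K$ is satisfied. ∎

## 6 Weighted Case

Let $\omega$ be the number of distinct voter weights. Theorem 7.1 of [HLM16] states that weighted bribery is fixed-parameter tractable in $(m,\omega)$ for both systems. Its integer programs have $\omega(m!)^2$ variables, and $2^{\mathrm{poly}(m)}$ programs suffice if one uses, for Schulze, the framework in Appendix A of that paper. A program with $v$ variables can be solved in time $v^{O(v)}$ times a polynomial in its size [Kan87]. For $\omega\le m!$ this gives time $2^{(m!)^{O(1)}}I^{O(1)}$. We now prove the matching lower bound.

**Theorem 6.1.** *Consider weighted bribery, with weights in binary, for Schulze or for ranked pairs with any tie-breaking order. The following hold for both the constructive and the destructive goal, in both winner models, and even on instances with $\omega\le m!$.*

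1. *The problem is NP-hard with $m=O(\log I/\log\log I)$ candidates.*
2. *Under ETH, there is an $\varepsilon>0$ such that it cannot be solved in time $2^{(m!)^{\varepsilon}+\varepsilon\omega}\,I^{O(1)}$.*

We start with the arithmetic.

**Lemma 6.2.** *From a sparse formula $\varphi$ with $N$ variables one can compute, in polynomial time, positive integers $q_1,\dots,q_n$, a common multiple $L$ of them, and an integer $T$ with $0\le T\le\sum_iL/q_i$, such that:*

1. *$n$ and all $q_i$ are at most $N^{O(1)}$, $n\ge N$, and the $q_i$ take at most $4N+1$ values;*
2. *$\varphi$ is satisfiable if and only if $\sum_{i\in J}L/q_i=T$ for some $J\subseteq\{1,\dots,n\}$.*

*Proof.* Let $\varphi$ have $M\le3N$ clauses. Assign the first $M$ primes to the clauses, writing $\pi_C$ for the prime of $C$, and put $L=\prod_C\pi_C^3$. Let $V_C$ be the set of variables of $C$, and let $F_C$ be the set of those that occur negated. Give the variables $x\in V_C$ distinct numbers $h(x,C)\in\{1,2,3\}$.

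The list $q_1,\dots,q_n$ consists of:

- one copy of $q_x=\prod_{C:\,x\in V_C}\pi_C^{h(x,C)}$ for each variable $x$;
- $\pi_C^3-2$ copies of $\pi_C^3$ for each clause $C$;
- $N+M+1$ copies of 1.

Each $q_x$ is a product of at most nine primes of size $O(N\log N)$, so property 1 holds.

Put $u_x=L/q_x$ and $u_C=L/\pi_C^3$. By the Chinese remainder theorem, there is an integer $T$ with $(N+M)L\le T<(N+M+1)L$ and
$$T\equiv\Bigl(\sum_{x\in F_C}u_x\Bigr)-u_C\pmod{\pi_C^3}\qquad\text{for every }C.$$

A subset of the list is described by a set $X$ of variables, integers $0\le c_C\le\pi_C^3-2$, and an integer $0\le c_0\le N+M+1$. Its sum is
$$\sum_{x\in X}u_x+\sum_Cc_Cu_C+c_0L.$$
Modulo $\pi_C^3$, only $c_Cu_C$ and the terms with $x\in V_C$ can be nonzero. So the sum is congruent to $T$ modulo $\pi_C^3$ exactly when
$$(c_C+1)\,u_C\equiv\sum_{x\in F_C}u_x-\sum_{x\in X\cap V_C}u_x\pmod{\pi_C^3}.\tag{1}$$

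Since $u_C$ is a unit modulo $\pi_C^3$, the left side ranges over exactly the nonzero residues. For $x\in V_C$, the exponent of $\pi_C$ in $u_x$ is $3-h(x,C)$. These exponents are distinct and less than 3, so no nonempty signed sum of these $u_x$ vanishes modulo $\pi_C^3$. The right side is therefore zero exactly when $X\cap V_C=F_C$. It follows that (1) can be solved for $c_C$ exactly when the assignment whose true variables are $X$ satisfies $C$.

Thus a subset with sum $T$ yields a satisfying assignment. Conversely, a satisfying assignment lets us solve all the congruences (1). The number $\sum_{x\in X}u_x+\sum_Cc_Cu_C$ is then congruent to $T$ modulo $L$ and is at most $(N+M)L\le T$. Some $c_0\le N+M$ makes up the difference. ∎

*Proof of Theorem 6.1.* Apply Lemma 6.2 to a sparse formula $\varphi$. We build an election with bribery budget $n$ that has two properties:

- If $\varphi$ is satisfiable, some bribery makes $p$ the unique winner.
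- If $\varphi$ is unsatisfiable, $t$ is the unique winner after every bribery.

This covers all the cases at once, with $p$ as the constructive target and $t$ as the destructive one.

*Candidates and rows.* Let $d\ge2$ be the least integer with $d^d\ge\max(N,q_1,\dots,q_n)$. Then $d^d=N^{O(1)}$. We use the candidates of a switch, with
$$A=\{a_1,\dots,a_d,a_+,a_-\},\qquad B=\{b_1,\dots,b_{d-1}\},\qquad Z=\emptyset.$$
So $m=2d+4$.

Certain return edges are called *rows*, and each row $r$ has a *value* $\lambda(r)$. The *digit rows* are $(b_l,a_h)$ for $1\le l<d$ and $1\le h\le d$, with value $d^{h-1}$. The other two rows are $r_+=(b_1,a_+)$ and $r_-=(b_1,a_-)$, each with value 1. The total value of all rows is $Y=d^d+1$.

Write $q_i-1=\sum_{h=1}^d\delta_{ih}d^{h-1}$ in base $d$, and put
$$S_i=\{(b_l,a_h):1\le h\le d,\ 1\le l\le\delta_{ih}\},\qquad S_i^{\pm}=S_i\cup\{r_\pm\}.$$
Each of $S_i^+$ and $S_i^-$ has total value $q_i$. Let $\Lambda=4YL$ and $w_i=\Lambda/q_i$. Each $w_i$ is an even integer, and
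$$w_i\sum_{r\in S_i^{\pm}}\lambda(r)=\Lambda.\tag{2}$$

Define the *demand* of a digit row $r$ as $\mathrm{dem}(r)=\sum_{i:\,r\in S_i}w_i$, and set
$$\mathrm{dem}(r_+)=4YT,\qquad \mathrm{dem}(r_-)=\sum_iw_i-4YT.$$
All demands are even and lie in $[0,n\Lambda]$. Moreover,
$$\sum_r\lambda(r)\,\mathrm{dem}(r)=\sum_iw_i(q_i-1)+\sum_iw_i=n\Lambda.\tag{3}$$

*Main voters.* For each $i$ there are two voters $v_i^+$ and $v_i^-$, each of weight $w_i$. Both put $p>s>t$ at the top and order $B$ as $b_1>\dots>b_{d-1}$. Both place each $a_h$ below exactly the first $\delta_{ih}$ members of $B$. Voter $v_i^+$ places $a_+$ below $b_1$ and above the rest of $B$, and places $a_-$ above all of $B$. Voter $v_i^-$ does the same with $a_+$ and $a_-$ exchanged.

Say that a voter *supports* the row $(b,a)$ if it prefers $b$ to $a$. Then $v_i^\pm$ supports exactly the rows in $S_i^\pm$.

*Background voters.* Let $E=2n\Lambda$. We add voters of weight at most $L$ so that the WMG of the whole election is as follows.

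| Edges | Weight |
|---|---|
| frame edges | $16E$ |
| $(s,p)$ | $12E$ |
| each row $r$ | $8E+2\,\mathrm{dem}(r)-2$ |
| $(s,t)$ | $8E$ |
| $(t,p)$ | $4E$ |

The main voters produce even margins of absolute value at most $E$. So each pair of candidates needs an even correction of absolute value at most $17E$. Write that absolute value as $2(\kappa L+w)$ with $0\le w<L$. Use $\kappa$ McGarvey pairs of weight $L$ and, if $w>0$, one pair of weight $w$. Since $\kappa\le68nY$, the construction takes polynomial time.

Every voter has weight at most $\Lambda$, so bribing at most $n$ voters changes each margin by at most $E$. The rows start with weight at most $9E$. After any bribery, the WMG is therefore a switch that meets the hypotheses of Lemma 5.1(2).

*If $\varphi$ is satisfiable.* Take $J$ as in Lemma 6.2, so that $\sum_{i\in J}w_i=4YT$. Bribe $v_i^+$ for $i\in J$ and $v_i^-$ for $i\notin J$ to vote $p>s>t>A>B$. The margin $D(s,t)$ stays at $8E$. Each row $r$ falls by exactly $2\,\mathrm{dem}(r)$, to $8E-2$. All other return edges have weight at most $E$. By Lemma 5.1, $p$ is the unique winner.

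*If some bribery prevents $t$ from being the unique winner.* Let $D'$ be the WMG after that bribery. By Lemma 5.1, $D'(r)\le D'(s,t)$ for every row $r$. Consider the quantity
$$\Phi=\sum_r\lambda(r)\bigl(D(s,t)-D(r)\bigr).$$
By (3) it starts at $-2n\Lambda+2Y$, and after the bribery it is nonnegative.

A main voter already prefers $s$ to $t$, and can lower only the rows it supports. By (2), bribing it raises $\Phi$ by at most $2\Lambda$. Bribing a background voter changes each margin by at most $2L$, and so raises $\Phi$ by at most $4LY=\Lambda$. If fewer than $n$ main voters were bribed, the total rise would be at most $2n\Lambda-\Lambda$, which is less than $2n\Lambda-2Y$. So exactly $n$ main voters are bribed, and nobody else.

Let $\mathrm{cov}(r)$ be the total weight of the bribed voters who originally supported $r$. Then
$$8E+2\,\mathrm{dem}(r)-2-2\,\mathrm{cov}(r)\le D'(r)\le D'(s,t)\le8E.$$
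So $\mathrm{cov}(r)\ge\mathrm{dem}(r)-1$. Both $\mathrm{cov}(r)$ and $\mathrm{dem}(r)$ are even, and hence $\mathrm{cov}(r)\ge\mathrm{dem}(r)$. But (2) and (3) give
$$\sum_r\lambda(r)\,\mathrm{cov}(r)=n\Lambda=\sum_r\lambda(r)\,\mathrm{dem}(r).$$
All values $\lambda(r)$ are positive, so $\mathrm{cov}(r)=\mathrm{dem}(r)$ for every row. For $r_+$ this says that $J=\{i:v_i^+\text{ is bribed}\}$ satisfies $\sum_{i\in J}L/q_i=T$. Thus $\varphi$ is satisfiable.

*Parameters.* We have $N\le I\le N^{O(1)}$. Since $m=2d+4$ and $d^d=N^{O(1)}$, we have $m\log m=O(\log N)$. The number of distinct weights satisfies $\omega\le4N+2+m^2=O(N)$. Since $N\le d^d$ and $d\ge2$, it also satisfies
$$\omega\le N(6+m^2)\le d^d\,(d+4)!\le m!.$$
This proves part 1.

Finally, $m!=N^{O(1)}$, so $(m!)^\varepsilon=o(N)$ for all small enough $\varepsilon$. An algorithm as in part 2 would then decide $\varphi$ in time $2^{O(\varepsilon N)+o(N)}$. For small enough $\varepsilon$ this contradicts ETH. ∎

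One might hope to get such a bound more cheaply, by proving NP-hardness for a constant number of candidates and adding dummies. For constructive Schulze bribery in the nonunique-winner model, that is impossible unless P = NP. In that model a successful weighted coalition can always cast one common ballot [GKNW13]. A bribed voter can therefore be exchanged for a heavier unbribed voter with the same ballot: split the heavier one, let the surplus keep its ballot, and then make the coalition unanimous again. Only the heaviest voters of each ballot type need be bribed, which leaves polynomially many cases for fixed $m$.

The proof of Theorem 6.1 also applies outside our two systems. In *uniform multiset multicover* we are given $u$ elements with demands, a budget $k$, and a list of pairs $(S,w)$. Choosing $(S,w)$ covers each element of $S$ exactly $w$ times, and we ask whether at most $k$ pairs can meet all demands. Bredereck et al. [BFN+20] solve this problem in time $2^{2^{O(u)}}I^{O(1)}$, with no restriction on the number of weights, and apply it to weighted approval voting.

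**Corollary 6.3.** *Under ETH, uniform multiset multicover with numbers in binary cannot be solved in time $2^{2^{o(u)}}I^{O(1)}$. Likewise, constructive control of approval voting by adding at most $k$ voters with binary weights (in the nonunique-winner model) cannot be solved in time $2^{2^{o(m)}}I^{O(1)}$.*

*Proof.* Take as elements $r_+$ and $r_-$, each of value 1, and one element of value $2^h$ for each binary position $h\ge0$ needed to write the $q_i$. Then $u=O(\log N)$. Let $S_i$ be the set of positions of the ones in $q_i-1$. Define $S_i^\pm$, $w_i$, and the demands as before, so that (2) and (3) hold. Offer the pairs $(S_i^\pm,w_i)$ with budget $n$.

A solution $J$ gives a cover as above. Conversely, (2) and (3) force any cover to meet every demand exactly, and the demand of $r_+$ then gives a solution $J$.

For approval voting, let the candidates be the elements and $p$. The registered voters give each element its demand as its score, and give $p$ the score zero. Each pair $(S,w)$ becomes an unregistered voter of weight $w$ who approves everyone outside $S$, including $p$. A set of added voters makes $p$ a winner exactly when the corresponding pairs form a cover. ∎

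## 7 Open Problems

The table collects the bounds, omitting polynomial factors in the input size.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Size of a ranked-pairs framework | $2^{O(m^2)}$ (Thm. 5.2) | $2^{\Omega(m^2)}$ (Thm. 5.2) |
| Time for one-voter ranked-pairs manipulation | $m!$ (enumeration) | $(m!)^{\Omega(1)}$ under ETH (Thm. 5.3) |
| Time for weighted bribery with $\omega\le m!$, either system | $2^{(m!)^{O(1)}}$ [HLM16] | $2^{(m!)^{\Omega(1)}}$ under ETH (Thm. 6.1) |

Theorem 6.1 relies on weights with many bits. Can weighted bribery be solved in time $2^{\mathrm{poly}(m)}I^{O(1)}$ when the weights are written in unary?

Theorem 5.2 places the base-two logarithm of the least framework size between $(1/16-o(1))m^2$ and $(2+o(1))m^2$. We do not know the right constant.

Finally, Theorem 5.3 is tight, up to the constant in the exponent, for one manipulator. Does it remain true when the total number of voters is bounded by a constant?

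## References

[BCF+14] R. Bredereck, J. Chen, P. Faliszewski, J. Guo, R. Niedermeier, and G. Woeginger. Parameterized algorithmics for computational social choice: Nine research challenges. *Tsinghua Science and Technology*, 2014.

[BFN+20] R. Bredereck, P. Faliszewski, R. Niedermeier, P. Skowron, and N. Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. *Theoretical Computer Science*, 2020. arXiv:1709.02850.

[CL25] D. Cizma and N. Linial. On the number of path systems. arXiv:2508.21379, 2025.

[CSL07] V. Conitzer, T. Sandholm, and J. Lang. When are elections with few candidates hard to manipulate? *Journal of the ACM*, 2007.

[EW20] F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 2020.

[GKNW13] S. Gaspers, T. Kalinowski, N. Narodytska, and T. Walsh. Coalitional manipulation for Schulze's rule. *AAMAS*, 2013.

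[GYY80] R. Graham, A. Yao, and F. Yao. Information bounds are weak in the shortest distance problem. *Journal of the ACM*, 1980.

[HLM16] L. Hemaspaandra, R. Lavaee, and C. Menton. Schulze and ranked-pairs voting are fixed-parameter tractable to bribe, manipulate, and control. *Annals of Mathematics and Artificial Intelligence*, 2016. Numbering follows arXiv:1210.6963, revision of June 2014.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[Kan87] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 1987.

[KG13] E. J. Kim and D. Gonçalves. On exact algorithms for the permutation CSP. *Theoretical Computer Science*, 2013.

[KKM18] D. Knop, M. Koutecký, and M. Mnich. Voting and bribing in single-exponential time. arXiv:1812.01852, 2018.

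[KLM+24] Ł. Kowalik, A. Lassota, K. Majewski, M. Pilipczuk, and M. Sokołowski. Detecting points in integer cones of polytopes is double-exponentially hard. *SOSA*, 2024.

[KMVS26] M. Koutecký, N. Melissinos, T. A. Vu, and L. Sabater. Continuous computational social choice: A case study in bribery. arXiv:2608.25444, 2026.

[LMS18] D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 2018.

[McG53] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

[MK18] J. Müller and S. Kosub. A note on the complexity of manipulating weighted Schulze voting. arXiv:1808.09226, 2018.

[PX12] D. Parkes and L. Xia. A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs. *AAAI*, 2012.

[Tov84] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.

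[Woj18] D. Wojtczak. On strong NP-completeness of rational problems. *CSR*, 2018. arXiv:1802.09465.

[XC09] L. Xia and V. Conitzer. Finite local consistency characterizes generalized scoring rules. *IJCAI*, 2009.

[XZP+09] L. Xia, M. Zuckerman, A. Procaccia, V. Conitzer, and J. Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. *IJCAI*, 2009.

[ZT89] T. Zavist and T. N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare*, 1989.
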